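# MONOTONE REGRESSION ESTIMATES AS CONFIDENCE LIMITS

Claude

*Autonomous unpublished manuscript*

Wright showed that weights which are positive and continuous at a point do not affect the limiting distribution of Brunk's monotone regression estimator there. We ask what other weights do. Suppose that the regression function has positive slope at $x_0$, and that the errors are independent, with uniformly integrable squares and a variance which is positive and continuous at $x_0$. Weight an observation at $x$ by $p(x_0-x)$ if $x<x_0$ and by $(1-p)(x-x_0)$ if $x>x_0$, without pooling replicates. Then the probability that the estimate exceeds the true value tends to $p$. This holds for every design for which $\sum(x_i-x_0)^2$ diverges in each one-sided neighborhood of $x_0$. Up to a constant factor and asymptotic equivalence at $x_0$, no other bounded weight function has this property. Two weighted fits therefore give an asymptotically exact confidence interval, with no estimate of the variance, the slope or the design density. Under fourth moment and smoothness conditions we bound its coverage error for every finite design. Points at which the function grows like $|x-x_0|^\alpha$ are also treated.

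*Key words and phrases.* Isotone regression, weight functions, confidence limits, irregular designs, exponential approximation.

**1. Introduction.** Brunk's (1958) estimator of a nondecreasing regression function is built from weighted means. Extending Brunk (1970), Wright (1981) found its limiting distribution at a point $x_0$ where the function grows like $A|x-x_0|^\alpha$. The weight function appears in the hypotheses of his theorem but not in the conclusion. The quantities which remain are $A$, the error variance and the design density, and they are the obstacle to using the theorem for inference.

There are several ways around this obstacle. The likelihood ratio statistic of Banerjee and Wellner (2001) and the pivot of Deng, Han and Zhang (2021) avoid estimating the slope, and a ratio statistic of Bagchi, Banerjee and Stoev (2016) also avoids the variance. Their critical values are found by simulation. Cattaneo, Jansson and Nagasawa (2024) give a consistent bootstrap, and Mallick, Sarkar and Kuchibhotla (2023) combine sample splitting with the symmetry of Wright's limit. These methods are justified for observation points which are equally spaced or have a positive continuous density at $x_0$. Regular grids with replication are treated by Tang, Banerjee and Kosorok (2012). The bands of Yang and Barber (2019) allow any design, but they are conservative and need a bound on the noise level. As to accuracy, Han and Kato (2022) showed that, for regular designs and subexponential errors, the error in Brunk's approximation from $r$ observations is $O(r^{-1/3})$ up to logarithms when the nuisance parameters are known.

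Here we ask what the weights do when they vanish or jump at $x_0$, and find that they can remove all three nuisance parameters. At a point of positive slope, weighting by the check function of quantile regression turns the estimate itself into a confidence limit with a prescribed asymptotic level. The design need not have a density, or even a limit. Theorem 1 determines all bounded weight functions whose level is free of the design in this way. Theorem 2 bounds the error in the level, under additional moment and smoothness conditions, for every finite design. Theorem 3 describes, for regular designs, the effect of guessing $\alpha$ incorrectly.

**2. Level of the estimator.** Let $x_0$ be an interior point of a bounded interval $I$. A *design* is an array of points $x_{r1}\le\cdots\le x_{rr}$ in $I$. The observations $Y_{r1},\dots,Y_{rr}$ are independent, and an observation at $x$ has a distribution $D(x)$ with mean $\theta(x)$ and variance $\sigma^2(x)$. Write
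$$\theta_0=\theta(x_0),\qquad g(x)=|\theta(x)-\theta_0|,\qquad q=1-p\quad(0<p<1).$$
The following are assumed throughout.

(A) $\theta$ is nondecreasing, it is continuous at $x_0$, and $g(x)>0$ for $x\ne x_0$.

(B) The squared errors $(Y-\theta(x))^2$, $Y\sim D(x)$, $x\in I$, are uniformly integrable, and $\sigma^2(x)\to\sigma^2>0$ as $x\to x_0$.

A *weight function* is a positive bounded function $w$ on $I\setminus\{x_0\}$. Observations at $x_0$ itself are discarded, and the estimator is

$$\hat\theta_r=\max_{s:\,x_{rs}<x_0}\ \min_{t:\,x_{rt}>x_0}\ \frac{\sum_{i=s}^t w(x_{ri})Y_{ri}}{\sum_{i=s}^t w(x_{ri})}.\tag{1}$$

For distinct observation points different from $x_0$, this is formula (1) of Wright (1981). Replicates are kept in their given order and are not pooled.

Number the observations on each side outward from $x_0$, as $(x_k^-,Y_k^-)$ on the left and $(x_k^+,Y_k^+)$ on the right, and set
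$$M_w^\pm(a)=\max_{k\ge1}\sum_{i\le k}\pm w(x_i^\pm)(a-Y_i^\pm).$$
Clearing the denominator in (1) gives a form of the switching relation of Groeneboom (1985):

$$\hat\theta_r\ge a\quad\text{if and only if}\quad M_w^-(a)\ge M_w^+(a).\tag{2}$$

The same holds with strict inequalities. The two maxima are independent.

Call a design *rich* if, for each $\delta>0$ and for both signs,
$$\sum_{\{i:\ |x_i^\pm-x_0|\le\delta\}}g^2(x_i^\pm)\to\infty\qquad\text{as } r\to\infty .$$
By the strong law, a random sample from any distribution which charges every $(x_0-\delta,x_0)$ and every $(x_0,x_0+\delta)$ is almost surely rich. That distribution may be singular or discrete, or may have a density which jumps or vanishes at $x_0$.

THEOREM 1. *Assume* (A) *and* (B). *For a weight function $w$ and $0<p<1$, the following are equivalent.*

(i) *$P\{\hat\theta_r\ge\theta_0\}\to p$ for every rich design.*

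(ii) *For some $c\in(0,\infty)$, $w(x)/g(x)$ tends to $cp$ as $x\uparrow x_0$ and to $cq$ as $x\downarrow x_0$.*

PROOF. For normal errors of constant variance and $w=2g/\sigma^2$, the sums in $M_w^\pm(\theta_0)$ are log likelihood ratios of the reflected function $2\theta_0-\theta$ against $\theta$. This suggests that their maxima are nearly exponential wherever the observations are taken. The following lemma, a version of the heavy traffic limit of Kingman (1961), makes this precise.

LEMMA 1. *For each $r$, let $X_1,\dots,X_n$ be independent with means $-\mu_k<0$ and partial sums $S_k$, and put $b_k=\mu_1+\cdots+\mu_k$. Suppose that $b_n\to\infty$ and that the variables $(X_k+\mu_k)^2/\mu_k$ are uniformly integrable over $k$ and $r$. Suppose also that, for each $T$, $\mu_k\to0$ and $\operatorname{Var}X_k/\mu_k\to2$ uniformly over the $k$ with $b_{k-1}<T$. Then $\max_{k\ge1}S_k$ converges in distribution to a standard exponential variable.*

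PROOF. Let $l$ be the first index with $b_l\ge T$. The variables $X_1,\dots,X_l$ satisfy Lindeberg's condition. By the invariance principle (Prokhorov (1956)), $\max_{1\le k\le l}S_k$ converges in distribution to $\max_{t\le T}(\sqrt2W(t)-t)$, where $W$ is a standard Wiener process. Since $\operatorname{Var}X_k\le C\mu_k$, the Hájek-Rényi inequality gives
$$P\{\max_{k\ge l}S_k\ge0\}\le b_l^{-2}\sum_{k\le l}C\mu_k+\sum_{k>l}C\mu_kb_k^{-2}\le 2C/T .$$
Now let $T\to\infty$ and recall that $\max_{t\ge0}(\sqrt2W(t)-t)$ is standard exponential. This proves the lemma.

Suppose that (ii) holds. On the right take $X_k=\lambda w(x_k^+)(\theta_0-Y_k^+)$ with $\lambda=2/(cq\sigma^2)$. Then
$$\mu_k=\lambda w(x_k^+)g(x_k^+),\qquad \operatorname{Var}X_k/\mu_k=\lambda\sigma^2(x_k^+)w(x_k^+)/g(x_k^+).$$
By (A) and (ii), $w/g$ is bounded, so (B) gives the uniform integrability. By richness, $b_n\to\infty$, and $x_k^+\to x_0$ uniformly over the $k$ with $b_{k-1}<T$. Thus Lemma 1 applies, and it applies in the same way on the left. With $\xi^-$ and $\xi^+$ independent standard exponential variables,

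$$(M_w^-(\theta_0),M_w^+(\theta_0))\xrightarrow{\mathscr D}\tfrac12c\sigma^2\,(p\xi^-,q\xi^+).\tag{3}$$

Since $P\{p\xi^-\ge q\xi^+\}=p$, (i) follows from (2).

Conversely, assume (i), put $\ell=w/g$, and take any sequences $y_j<x_0<z_j$ tending to $x_0$. Let $j=j(r)$ increase through all the positive integers, so slowly that $rg^2(y_j)$ and $rg^2(z_j)$ tend to infinity. The design with $\lfloor r/2\rfloor$ points at $y_j$ and the rest at $z_j$ is rich. By Lemma 1, the distribution functions of $2M_w^-(\theta_0)/(\sigma^2\ell(y_j))$ and $2M_w^+(\theta_0)/(\sigma^2\ell(z_j))$ converge to the standard exponential one. The convergence is uniform because the limit is continuous. Hence
$$P\{\hat\theta_r\ge\theta_0\}=\ell(y_j)/(\ell(y_j)+\ell(z_j))+o(1).$$
The sequences were arbitrary, so $\log\ell(y)-\log\ell(z)\to\log(p/q)$ as $y\uparrow x_0$ and $z\downarrow x_0$ jointly. By Cauchy's criterion $\log \ell$ has finite one-sided limits, and (ii) follows. ∎

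Since $g(x)\to0$, no weight function which is bounded away from zero satisfies (ii). In particular, the unweighted estimator fails to be asymptotically median unbiased for some rich design.

To satisfy (ii) one needs to know $g$ only up to a constant factor. This is what Wright's condition provides. It requires that, for some positive $A$ and $\alpha$,

$$g(x)=A|x-x_0|^\alpha(1+o(1))\qquad\text{as }x\to x_0.\tag{4}$$

The case $\alpha=1$ is that of a positive slope. For $\gamma\ge0$, let $\hat\theta_r(p,\gamma)$ be the estimator (1) with
$$w(x)=p|x-x_0|^\gamma\quad(x<x_0),\qquad w(x)=q|x-x_0|^\gamma\quad(x>x_0).$$
For $p<\frac12$ put
$$J_r(p,\gamma)=\{a:\ \hat\theta_r(p,\gamma)\le a\le\hat\theta_r(q,\gamma)\}.$$

Let $u(x)=|x-x_0|^\alpha$. For $j\ge1$, let $\eta_r(j)$ be the least $t$ such that
$$\sum_{\{i:\ u(x_i^\pm)\le t\}}u^2(x_i^\pm)\ge j\qquad\text{for both signs}.$$
If there is no such $t$, let $\eta_r(j)=|I|^\alpha$, where $|I|$ is the length of $I$.

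COROLLARY 1. *Assume* (A), (B) *and* (4), *and let $p<\frac12$. For every rich design, $P\{\theta_0\in J_r(p,\alpha)\}\to1-2p$. Both endpoints are $\theta_0+O_P(\eta_r(1))$, and $\eta_r(1)\to0$.*

PROOF. By (3), the variables $M^\pm=M_u^\pm(\theta_0)$ converge to independent exponential variables with a common mean. So $M^+/(M^-+M^+)$ is asymptotically uniform. When both variables are positive, (2) shows that $\theta_0$ is covered exactly when this ratio lies in $[p,q]$.

Richness gives $\eta=\eta_r(1)\to0$. Let $k$ be the first index with $\sum_{i\le k}u^2(x_i^+)\ge1$. Then $u(x_k^+)\le\eta$, and so $\sum_{i\le k}u(x_i^+)\ge1/\eta$. For $a=\theta_0+z\eta$ with $z>0$,
$$M_u^+(a)\ge z+\sum_{i\le k}u(x_i^+)(\theta_0-Y_i^+),\qquad M_u^-(a)\le M^-=O_P(1).$$
The sum has bounded mean and variance. By (2), the upper limit of the probability that an endpoint exceeds $a$ tends to zero as $z\to\infty$. Deviations below $\theta_0$ are handled symmetrically. ∎

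The same quantities control the error in the level.

THEOREM 2. *Suppose, in addition to* (A) *and* (B), *that for all $x\ne x_0$*

$$|g(x)-Au(x)|\le Ku^2(x),\qquad|\sigma^2(x)-\sigma^2|\le Ku(x),\qquad E(Y-\theta(x))^4\le K,\tag{5}$$

*where $A>0$ and $Y\sim D(x)$. Then for every $r$, and every set of observation points with at least one on each side of $x_0$,*
$$\big|P\{\hat\theta_r(p,\alpha)\ge\theta_0\}-p\big|\le C\Delta_r,\qquad\text{where }\ \Delta_r=\sum_{j=1}^\infty j^{-2}\eta_r(j).$$
*For $p<\frac12$ one also has $|P\{\theta_0\in J_r(p,\alpha)\}-(1-2p)|\le C\Delta_r$. The constant $C$ depends only on $A,\sigma,K,|I|^\alpha$ and $p$.*

For example, let the $x_{ri}$ be the $i/(r+1)$ quantiles of a density proportional to $|x-x_0|^\beta$, $\beta>-1$. Then $\eta_r(j)\le C(j/r)^{\alpha/(2\alpha+\beta+1)}$. Both the length and the coverage error are thus of order at most $r^{-\alpha/(2\alpha+\beta+1)}$. For a positive slope and equally spaced points this is $r^{-1/3}$.

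PROOF. The letters $c$ and $C$ denote positive constants with the stated dependence, which may change from line to line.

LEMMA 2. *The $L_1$ distance between the distribution function of $2A\sigma^{-2}M_u^\pm(\theta_0)$ and the standard exponential distribution function is at most $C\Delta_r$.*

PROOF. We treat the right side, on which there are $n$ observations. Put $u_k=u(x_k^+)$ and $X_k=2A\sigma^{-2}u_k(\theta_0-Y_k^+)$. By (5) and the monotonicity of $\theta$, $cu\le g\le Cu$ on $I$. Hence

$$cu_k^2\le-EX_k\le Cu_k^2,\qquad EX_k^4\le Cu_k^4,\qquad|EX_k+\tfrac12EX_k^2|\le Cu_k^3.\tag{6}$$

Let $S_k$ be the partial sums, with $S_0=0$, and set
$$S_k^*=\max_{0\le i\le k}S_i,\qquad R_k=S_k^*-S_k,\qquad v_k=\sum_{i\le k}u_i^2.$$
Note that $R_k=\max(R_{k-1}-X_k,0)$. Divide the indices into blocks $B_j=\{k:\ j-1\le v_{k-1}<j\}$. Then $u_k\le\eta_r(j)$ for $k\in B_j$, and $\sum_{B_j}u_k^2\le C$.

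If $j-1\le v_i<j$, then $R_i\ge-S_i$, $-ES_i\ge c(j-1)$ and $E(S_i-ES_i)^4\le Cj^2$. Doob's inequality therefore gives

$$P\{R_i\le1+cj\text{ for some $i$ with }j-1\le v_i<j\}\le Cj^{-2}.\tag{7}$$

In particular, $E(1+R_i)^{-2}\le Cj^{-2}$ for each such $i$.

We use Lindeberg's method of replacement. Let $\xi$ be an independent standard exponential variable and let $V_k=\max(S_k^*,S_k+\xi)$, so that $V_0=\xi$. If $j-1\le v_n<j$, then $\eta_r(j)=|I|^\alpha$ and
$$E(V_n-S_n^*)=Ee^{-R_n}\le Cj^{-2}\le C\Delta_r.$$
Also, $S_n^*$ differs from $\max_{k\ge1}S_k$ by at most $|X_1|$, whose mean is at most $C\eta_r(1)$. It remains to bound $\sum\varepsilon_k$, where $\varepsilon_k$ is the $L_1$ distance between the distribution functions of $V_{k-1}$ and $V_k$.

Since $V_k=\max(S_{k-1}^*,S_{k-1}+X_k+\xi)$, conditioning on $X_1,\dots,X_{k-1}$ gives
$$\varepsilon_k\le E\int_{R_{k-1}}^\infty|f_k(y)|\,dy,\qquad f_k(y)=E\min(1,e^{X_k-y})-e^{-y}.$$
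For real $x$ and $R\ge0$,

$$\int_R^\infty\big|\min(1,e^{x-y})-e^{-y}(1+x+\tfrac12x^2)\big|\,dy\le\frac{C|x|^3}{(1+R)^2}+Cx^21\{R<x\le1\}.\tag{8}$$

Indeed, for $x\le1$, replacing the minimum by $e^{x-y}$ costs at most the last term, and Taylor's theorem bounds the rest. For $x>1$, the polynomial part contributes at most $3x^2e^{-R}$. The minimum contributes at most $x+1\le18x^3(1+R)^{-2}$ if $R<2x$, and at most $e^{-R/2}$ otherwise. From (6) and (8),
$$\varepsilon_k\le Cu_k^3E(1+R_{k-1})^{-2}+CE[X_k^2;\ R_{k-1}<X_k\le1].$$
Summed over $B_j$, the first terms give at most $Cj^{-2}\eta$, where $\eta=\eta_r(j)$. The lemma will follow from

$$\sum_{k\in B_j}E[X_k^2;\ R_{k-1}<X_k\le1]\le Cj^{-2}\eta.\tag{9}$$

By independence and (7), the left side is at most $Cj^{-2}$. So we may assume that $\eta\le\sigma^2/(2K)$, and then $\sigma^2(x_k^+)\ge\sigma^2/2$ on $B_j$. A centered variable with variance bounded below and fourth moment bounded above has a positive part whose mean is bounded below. Since $\theta(x_k^+)\ge\theta_0$, the Paley-Zygmund inequality gives $P\{-X_k\ge c_1u_k\}\ge c_1$ for some constant $c_1\in(0,1]$.

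Let $\chi$ be the continuously differentiable function which vanishes on $(-\infty,0]$ and has $\chi''(y)=(1+y/\eta)^{-2}$ for $y>0$. It is convex, and $0\le\chi'\le\eta$. For $y\ge0$, the quantity $\chi(y-X_k)-\chi(y)+X_k\chi'(y)$ is nonnegative, and it is at least $\frac18c_1^2u_k^2(1+y/\eta)^{-2}$ when $-X_k\ge c_1u_k$. Using $EX_k\le0$ and (6), we obtain

$$E[X_k^2;\ X_k>y]\le Cu_k^2\min(1,\eta^2/y^2)\le C\{E\chi(y-X_k)-\chi(y)\}.\tag{10}$$

Let $l$ be the last index in $B_j$, and let $\tau$ be the first $k\in B_j$ with $R_{k-1}<1$, or $\infty$ if there is none. Only indices $k\ge\tau$ contribute to (9), and the event $\{\tau\le k\}$ is determined by $X_1,\dots,X_{k-1}$. Apply (10) with $y=R_{k-1}$ and note that $\chi(R_{k-1}-X_k)=\chi(R_k)$. The sum telescopes, so the left side of (9) is at most
$$CE[\chi(R_l);\ \tau\le l]\le C\eta\,E[R_l;\ \tau\le l].$$
On $\{\tau=k\}$ we have $R_l\le1+2\max_{k\le i\le l}|S_i-S_{k-1}|$. This bound is independent of $\{\tau=k\}$ and has mean at most $C$. Since $P\{\tau\le l\}\le Cj^{-2}$ by (7), this proves (9) and the lemma.

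To finish the proof of the theorem, use the quantile coupling on each side. It gives independent pairs $(U^-,\xi^-)$ and $(U^+,\xi^+)$ in which $U^\pm$ is distributed as $2A\sigma^{-2}M_u^\pm(\theta_0)$, $\xi^\pm$ is standard exponential, and $E|U^\pm-\xi^\pm|\le C\Delta_r$. The variables $pU^--qU^+$ and $p\xi^--q\xi^+$ have the same nonzero sign unless
$$|p\xi^--q\xi^+|\le2|U^--\xi^-|\quad\text{or}\quad|p\xi^--q\xi^+|\le2|U^+-\xi^+|.$$
Given $(U^-,\xi^-)$, the density of $\xi^+$ is at most one. So the first event has probability at most $4E|U^--\xi^-|/q$, and the second is treated similarly. The first assertion now follows from (2). Applying the same bound with $p$ and $q$ interchanged gives the second. ∎

**3. Weights with the wrong exponent.** When $\gamma\ne\alpha$, Theorem 1 shows that the level depends on the design, and so we restrict attention to regular designs. Put $d_k^\pm=|x_k^\pm-x_0|$, and assume that for some $f>0$

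$$rf\,d_k^\pm/k\to1\quad\text{whenever } k=k(r)=o(r)\text{ and }\liminf kr^{-2\alpha/(2\alpha+1)}>0.\tag{11}$$

Wright's condition on the design implies (11), with $f=F'(x_0)$. By exponential bounds for the binomial distribution, (11) also holds almost surely, for every $\alpha>0$, for a random sample from a distribution function $F$ with $0<F'(x_0)<\infty$.

For $\kappa>\frac12$ let $N_\kappa=\max_{t\ge0}(W(t)-t^\kappa)$, let $N_\kappa'$ be an independent copy, and put
$$L(p,\kappa)=P\{pN_\kappa\ge qN_\kappa'\}.$$

THEOREM 3. *Assume* (A), (B), (4) *and* (11). *Let $\gamma_r\ge0$, which may depend on the data, converge in probability to a constant $\gamma$.*

(a) *Jointly for finitely many $p$,*
$$\{(rf)^\alpha/(A\sigma^{2\alpha})\}^{1/(2\alpha+1)}\,(\hat\theta_r(p,\gamma_r)-\theta_0)\xrightarrow{\mathscr D}Z(p),$$
*where $Z$ is a strictly increasing random function whose law depends only on $\alpha$ and $\gamma$.*

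(b) *For $p<\frac12$, $P\{\theta_0\in J_r(p,\gamma_r)\}\to1-2L(p,\kappa)$, where $\kappa=1+(\alpha-\gamma)/(2\gamma+1)$.*

(c) *For $p<\frac12$, $L(p,\kappa)$ is strictly decreasing in $\kappa$. It equals $p$ at $\kappa=1$ and tends to $(2/\pi)\arctan(p/q)$ as $\kappa\to\infty$.*

Thus the interval is asymptotically conservative if $\gamma<\alpha$ and anticonservative if $\gamma>\alpha$. With $\gamma=1$, the nominal 95 percent interval has limiting coverage between .95 and .968 for every $\alpha\ge1$. Its length has Wright's order $r^{-\alpha/(2\alpha+1)}$.

PROOF. Put $h=\{\sigma^2/(A^2rf)\}^{1/(2\alpha+1)}$ and $m=rfh$. Then $Ah^\alpha=\sigma m^{-1/2}$ is the reciprocal of the norming constant in (a). Let $W_r^\pm$ be the polygonal process with value $\mp\sigma^{-1}m^{-1/2}\sum_{i\le k}(Y_i^\pm-\theta(x_i^\pm))$ at $k/m$. On either side, with $k=\lceil mt\rceil$, set
$$w_r(t)=(d_k^\pm/h)^{\gamma_r},\qquad g_r(t)=g(x_k^\pm)/(Ah^\alpha).$$
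By (2), the normalized estimator is at least $z$ if and only if $pN_r^-(z)\ge qN_r^+(z)$, where $N_r^\pm(z)$ is the maximum over $t=1/m,2/m,\dots$ of

$$\int_0^tw_r(s)\{dW_r^\pm(s)+(\pm z-g_r(s))\,ds\}.\tag{12}$$

By (B) and Skorokhod's representation, we may suppose that, almost surely, $\gamma_r\to\gamma$ and $W_r^\pm\to W^\pm$ locally uniformly, where $W^\pm$ are independent Wiener processes. The functions $w_r$ and $g_r$ are nonnegative and nondecreasing. By (4) and (11) they converge to $t^\gamma$ and $t^\alpha$ for $t>0$. Integration by parts gives
$$\Big|\int_0^tw_r\,d\phi\Big|\le2w_r(t)\sup_{s\le t}|\phi(s)|\qquad\text{if }\phi(0)=0,$$
and likewise with $s^\gamma$ in place of $w_r$. Approximating $W^\pm$ uniformly by smooth functions, we see that (12) converges locally uniformly to $\int_0^ts^\gamma\{dW^\pm(s)+(\pm z-s^\alpha)\,ds\}$. Let $N^\pm(z)$ be the maximum of this limit over $t\ge0$.

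Large values of $t$ may be ignored. By (11) and a subsequence argument, there is a $\delta>0$ such that $\frac12\le rfd_k^\pm/k\le2$ for $m\le k\le\delta r$ and large $r$. Since $I$ is bounded, $ck/r\le d_k^\pm\le Ck/r$ for all $k\ge m$. Also $g\ge cu$ on $I$. So, for $t\ge2$ and $\gamma_r\le\gamma+1$, expression (12) is at most
$$w_r(t)\{2\sup_{s\le t}|W_r^\pm(s)|+|z|t-ct^{1+\alpha}\}.$$
By Kolmogorov's inequality on dyadic intervals, the probability that this is nonnegative for some $t\ge T$ is $O(T^{-1-2\alpha})$, uniformly in $r$. Hence $N_r^\pm(z)\to N^\pm(z)$ in probability for each $z$.

By the law of the iterated logarithm, almost surely $N^\pm(z)$ is finite and positive for all $z$. It is convex in $z$, hence continuous. The maximum is attained at a positive $t$, so $N^\pm(z)$ increases strictly to infinity with $\pm z$. Therefore $N^+/(N^-+N^+)$ increases strictly and continuously from 0 to 1. Let $Z$ be its inverse. Then $Z(p)\ge z$ exactly when $pN^-(z)\ge qN^+(z)$, and equality has probability zero for all but countably many $z$. This proves (a).

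The time change $t\mapsto t^{2\gamma+1}/(2\gamma+1)$ and Brownian scaling show that $N^-(0)$ and $N^+(0)$ are distributed as the same constant multiple of $N_\kappa$. The variable $N_\kappa$ has no atoms, since $W(t)-t^\kappa$ exceeds any fixed level immediately after reaching it. So $P\{Z(p)>0\}=P\{Z(q)<0\}=L(p,\kappa)$, and (b) follows.

In (c), $N_1$ is exponential, so $L(p,1)=p$. As $\kappa\to\infty$, $N_\kappa\to\max_{t\le1}W(t)$ almost surely. The ratio of two independent copies of this limit is the absolute value of a Cauchy variable, which gives the arctangent. For the monotonicity we use the path interchange of Karlin and McGregor (1959).

LEMMA 3. *Let $\frac12<\kappa_1<\kappa_2$, $b>0$, $\psi_1(t)=t^{\kappa_1}$ and $\psi_2(t)=bt^{\kappa_2}$. Put $G_i(y)=P\{\max(W-\psi_i)\ge y\}$. If $G_1(y)=G_2(y)$ for some $y>0$, then $G_1(y')>G_2(y')$ for all $y'>y$.*

PROOF. The function $\psi=\min(\psi_1,\psi_2)$ equals $\psi_2$ up to some $t_0>0$ and equals $\psi_1$ thereafter. Let $a_i(t)$ be the probability that a Wiener process started from $\psi(t)$ at time $t$ ever meets $\psi_i$. This is one if $\psi_i(t)=\psi(t)$. Otherwise it is less than one, because $\kappa_i>\frac12$. So $\varphi=a_1-a_2$ is negative on $(0,t_0)$ and positive on $(t_0,\infty)$. Set $\varphi(\infty)=0$, and let $\varphi_\pm$ be the positive and negative parts of $\varphi$. If $T_y$ is the first zero of $y+\psi-W$, the strong Markov property gives
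$$G_1(y)-G_2(y)=H_+(y)-H_-(y),\qquad H_\pm(y)=E\varphi_\pm(T_y)>0 .$$

Take independent processes $y+\psi-W$ and $y'+\psi-W'$, with first zeros $T$ and $T'$. Let $\Omega$ be the event that they meet before either vanishes. It contains $\{T'<T\}$. Interchanging the paths after their first meeting preserves their joint law and the event $\Omega$, and on $\Omega$ it interchanges $T$ and $T'$. Thus
$$H_+(y)H_-(y')=E[\varphi_+(T)\varphi_-(T');\Omega]=E[\varphi_+(T')\varphi_-(T);\Omega]<H_+(y')H_-(y).$$
The inequality is strict because, with positive probability, $\Omega$ fails and $T<t_0<T'<\infty$. If $H_+(y)=H_-(y)$, it follows that $H_+(y')>H_-(y')$. This proves the lemma.

Let $\rho=q/p>1$. By Brownian scaling, $b$ acts as a scale parameter in $G_2$. Hence
$$L(p,\kappa_i)=\int_0^1G_i(\rho\,G_i^{-1}(s))\,ds,$$
and the integrands do not depend on $b$. For a given $s$, choose $b$ so that $G_1^{-1}(s)=G_2^{-1}(s)$. By Lemma 3 the integrand is strictly larger for $i=1$ than for $i=2$. This proves (c). ∎

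For regular designs the exponent can be taken from the data. Define $\lambda_r$ by
$$r^{-\lambda_r}=|\hat\theta_r(\tfrac34,0)-\hat\theta_r(\tfrac14,0)|.$$
Put $\hat\alpha_r=\lambda_r/(1-2\lambda_r)$ if $0<\lambda_r<\frac12$, and $\hat\alpha_r=1$ otherwise.

COROLLARY 2. *Assume* (A), (B), (4) *and* (11), *with $\alpha>0$ unknown, and let $p<\frac12$. Then $P\{\theta_0\in J_r(p,\hat\alpha_r)\}\to1-2p$, and the length of the interval is $O_P(r^{-\alpha/(2\alpha+1)})$.*

PROOF. By Theorem 3(a) with $\gamma=0$, $\lambda_r\to\alpha/(2\alpha+1)$ in probability. So $\hat\alpha_r\to\alpha$ in probability, and Theorem 3 applies with $\gamma_r=\hat\alpha_r$ and $\kappa=1$. ∎

**4. Comments.** Bernoulli observations satisfy (B) when $0<\theta_0<1$, so the results apply to quantal response and current status data. A pair of independent exponential maxima is familiar from likelihood ratio confidence sets for a change point (Siegmund (1988)). There the drift is linear because the mean jumps. Here the mean is continuous, and the weights make the drift linear in the accumulated variance.

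Condition (4) requires the same constant on both sides of $x_0$. If the constants are $A_-$ and $A_+$, Theorem 1 shows that for every rich design
$$P\{\hat\theta_r(p,\alpha)\ge\theta_0\}\to pA_+/(pA_++qA_-).$$
A corner at which the slope doubles, for instance, lowers the limiting coverage from .95 to about .94.

Theorem 3 and Corollary 2 concern a fixed regression function, and $\hat\alpha_r$ converges only at a logarithmic rate. Finally, we have determined the order of the length of the intervals for regular designs, but we have not compared the constant with that of the likelihood ratio interval.
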